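# Constraint Reactions from a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the representer theorem of Gnecco, Gori, Melacci, and Sanguineti for learning from hard holonomic constraints. The increments of the active constraints, measured from the minimizer, are taken as local coordinates. In these coordinates feasible variations can be made along straight lines, and the Lagrange multipliers are the coefficients of the first variation. One inequality then yields the Euler-Lagrange equations, the sign of the multipliers, and their vanishing on inactive constraints. Bilateral and unilateral constraints are treated together, and no perturbation lemma is needed. A short proof of the companion theorem for soft constraints is included, and two examples show how the original statements have to be read.

## 1 Introduction

Prior knowledge about a learning problem often takes the form of a rule that must hold throughout a region. For instance, some outputs must sum to one, or one output must dominate another. For a function $f:\mathcal X\subseteq\mathbb R^d\to\mathbb R^n$ and open sets $\mathcal X_1,\dots,\mathcal X_m\subseteq\mathcal X$, such rules are modeled by *holonomic constraints*. These are either *bilateral*,

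$$\phi_i(x,f(x))=0\quad\text{for all }x\in\mathcal X_i, \tag{1}$$

or *unilateral*,

$$\phi_i(x,f(x))\ge 0\quad\text{for all }x\in\mathcal X_i. \tag{2}$$

A constraint is *hard* when it is enforced exactly, and *soft* when its violation is penalized.

Gnecco, Gori, Melacci, and Sanguineti [7] (see also [5, 6]) showed that the smoothest function compatible with the constraints is the convolution of a Green's function with a sum of *constraint reactions*. Their main result, Theorem 2 of [7], concerns hard constraints. Its proof splits the components of $f$ into free and dependent ones. A separate lemma expands the dependent perturbations and their derivatives, which are then eliminated from the first variation. The sign of the multipliers requires a second construction and an argument by contradiction.

The aim of this paper is to replace these steps by one change of coordinates. The underlying device is classical. In finite-dimensional optimization, independent active constraints are routinely completed to a coordinate system; see [8] and [10, Chapter 12]. Generalized coordinates play a similar role in mechanics; see [11] for a recent account. For first-order integrals, the multiplier rule for bilateral constraints can be found in [4, Chapter 2], and a single obstacle is treated by separate tangential and normal variations in [3, 9].

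Our contribution is to apply the device with $x$ as a parameter, and to the *increments* of the constraints along the minimizer. The minimizer then has coordinates zero at every nearby $x$, whether or not the constraints remain active there. This is why one argument covers all cases. Besides basic facts on Sobolev spaces [1], it uses only the finite-dimensional Implicit Function Theorem.

Section 2 states and proves the two representer theorems, numbered as in [7]. The main proof is in Section 2.2, which does not depend on Section 2.1. Section 3 contains two examples, and Section 4 compares the proof with the original one.

## 2 The Learning Problems and Their Representer Theorems

We adopt the setting of [7]. Let $\mathcal X$ be $\mathbb R^d$ or a bounded Lipschitz domain, let $k>d/2$ be an integer, and let $\mathcal F:=W^{k,2}(\mathcal X)^n$. By the Sobolev embedding, the elements of $\mathcal F$ are continuous and point evaluations are bounded. Local minimizers refer to the norm of $\mathcal F$ and are understood to have finite cost. A prime denotes transposition, and $\nabla_f$ is the gradient of a constraint in its second argument.

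Let $P=[P_0,\dots,P_{l-1}]'$ consist of differential operators of order at most $k$ with constant real coefficients, and let $\gamma_1,\dots,\gamma_n>0$. Put

$$\langle Pu,Pv\rangle:=\sum_{s=0}^{l-1}\int_{\mathcal X}P_su\,P_sv\,dx,\qquad \mathcal E(f):=\sum_{j=1}^n\gamma_j\langle Pf_j,Pf_j\rangle,\qquad L:=\sum_{s=0}^{l-1}P_s^\star P_s,$$

where $P_s^\star$ is the formal adjoint. The symbols $\gamma L$ and $\gamma^{-1}$ act componentwise. If $u\in W^{k,2}(\mathcal X)$ and the distribution $Lu$ is a locally bounded function, then

$$\langle Pu,Ph\rangle=\int_{\mathcal X}(Lu)\,h\,dx\quad\text{for all }h\in W^{k,2}(\mathcal X)\text{ with compact support in }\mathcal X. \tag{3}$$

For smooth $h$ this is the definition of $Lu$, and the general case follows by mollification.

Suppose now that $\mathcal X=\mathbb R^d$ and that $g\in W^{k,2}(\mathbb R^d)$ is a free-space Green's function, that is, $Lg=\delta$. Fix $\chi\in C_0^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Write $\chi_R:=\chi(\cdot/R)$ and $g_x:=g(x-\cdot)$, so that $\chi_Rg_x\to g_x$ in $W^{k,2}$ as $R\to\infty$. For a locally bounded function $\omega$, the convolution is

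$$(g\otimes\omega)(x):=\lim_{R\to\infty}\int\chi_R(y)\,g(x-y)\,\omega(y)\,dy,$$

whenever the limit exists and is finite. It agrees with the usual integral when that converges absolutely, and with the convolution defined by duality when $\omega\in W^{-k,2}$. As usual, $g\otimes\delta(\cdot-a):=g(\cdot-a)$.

For $u\in C_0^\infty(\mathbb R^d)$ we have $\langle Pu,Pg_x\rangle=(g\otimes Lu)(x)=u(x)$, because $L$ commutes with convolution and $Lg=\delta$. By density,

$$u(x)=\langle Pu,Pg_x\rangle\quad\text{for all }u\in W^{k,2}(\mathbb R^d). \tag{4}$$

If in addition $Lu$ is locally bounded, we take $h=\chi_Rg_x$ in (3), let $R\to\infty$, and obtain

$$u=g\otimes Lu\quad\text{at every point of }\mathbb R^d. \tag{5}$$

### 2.1 Soft Constraints

Let $p\in L^1(\mathcal X)$ be continuous and nonnegative, and let the $\phi_i^{\ge}$ be nonnegative penalties. The functional to be minimized is

$$\mathcal L_s(f):=\frac12\mathcal E(f)+\sum_{i=1}^m\int_{\mathcal X}p(x)1_{\mathcal X_i}(x)\,\phi_i^{\ge}(x,f(x))\,dx .$$

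Here $1_{\mathcal X_i}$ is the characteristic function when $\mathcal X_i$ is open, and stands for $\delta(\cdot-x_i)$ when $\mathcal X_i=\{x_i\}$.

**Theorem 1.** (SOFT CONSTRAINTS). *Let $f^o$ be a local minimizer of $\mathcal L_s$ on $\mathcal F$.*

*(i) Let the $\mathcal X_i$ be open. Let $\Omega\subseteq\mathcal X$ be an open set such that each $\phi_i^\ge$ is $C^1$ near $(x,f^o(x))$ for every $x\in\Omega\cap\mathrm{cl}(\mathcal X_i)$. Then, as distributions on $\Omega$,*

$$\gamma Lf^o=\sum_{i=1}^m\omega_i^\ge, \tag{6}$$

*where $\omega_i^\ge:=-p\,1_{\mathcal X_i}\nabla_f\phi_i^\ge(\cdot,f^o(\cdot))$.*

*(ii) Let $\mathcal X_i=\{x_i\}$ with distinct points $x_i$. Let $\phi_i^\ge(x,z)=\sum_jV_{ij}(z_j)$ with $V_{ij}:\mathbb R\to[0,\infty)$ convex, for instance the hinge loss $V_{ij}(s)=(1-y_{ij}s)_+$. Then (6) holds on $\mathcal X$ with $\omega_{i,j}^\ge:=-p(x_i)\,\xi_{ij}\,\delta(\cdot-x_i)$, for suitable subgradients $\xi_{ij}\in\partial V_{ij}(f_j^o(x_i))$.*

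*(iii) Let $\mathcal X=\mathbb R^d$, and let $L$ have a free-space Green's function $g\in W^{k,2}(\mathbb R^d)$. In case (i) with $\Omega=\mathcal X$, and in case (ii), one has $f^o=\gamma^{-1}g\otimes\sum_i\omega_i^\ge$. Hence $f^o=\sum_i\gamma^{-1}g\otimes\omega_i^\ge$ wherever the terms of this sum are defined.*

*Proof.* (i) Let $\eta\in C_0^\infty(\Omega,\mathbb R^n)$. Each $\phi_i^\ge$ is $C^1$ near the graph of $f^o$ over the compact set $\operatorname{supp}\eta\cap\mathrm{cl}(\mathcal X_i)$. So $\mathcal L_s(f^o+t\eta)$ can be differentiated at $t=0$ under the integral sign. The derivative vanishes, and this is (6) tested against $\eta$.

(ii) Fix $j$. Put $s_i:=f_j^o(x_i)$ and $T(\eta):=\gamma_j\langle Pf_j^o,P\eta\rangle$ for $\eta\in C_0^\infty(\mathcal X)$. Replace $f_j^o$ by $f_j^o+t\eta$ with $0<t\le1$, and use the convexity bound $V(s+ta)-V(s)\le t[V(s+a)-V(s)]$. Dividing by $t$ and letting $t\downarrow0$ gives

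$$0\le T(\eta)+\sum_{i=1}^m p(x_i)\big[V_{ij}(s_i+\eta(x_i))-V_{ij}(s_i)\big]. \tag{7}$$

Choose test functions $\eta_i$ equal to $1$ at $x_i$ and to $0$ at the other sample points. Applying (7) to $\pm\big(\eta-\sum_i\eta(x_i)\eta_i\big)$ shows that $T(\eta)=\sum_iT(\eta_i)\eta(x_i)$. Applying it to $a\eta_i$ gives

$$p(x_i)\big[V_{ij}(s_i+a)-V_{ij}(s_i)\big]\ge-aT(\eta_i)\quad\text{for all }a\in\mathbb R.$$

Thus $-T(\eta_i)=p(x_i)\xi_{ij}$ for a subgradient $\xi_{ij}$. (If $p(x_i)=0$, then $T(\eta_i)=0$ and any subgradient will do.)

(iii) In case (i) the reactions are locally bounded, so (5) applies. In case (ii) the formula for $T(\eta)$ extends by density to $\eta=g_x$, and (4) applies. □

In [7], smoothness of $\phi_i^\ge$ is assumed only over $\mathcal X_i$. Item (i) then gives (6) away from the boundaries of the $\mathcal X_i$. Section 3.2 shows that the equation can fail on these boundaries if nothing is assumed there.

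### 2.2 Hard Constraints

Now each of the $m$ constraints is imposed exactly, in the form (1) or (2). As in [7], $\hat{\mathcal X}$ denotes any open subset of $\mathcal X$ on which the list of imposed constraints does not change. Thus each $\mathcal X_i$ either contains $\hat{\mathcal X}$ or is disjoint from it. Given a feasible $f^o$, the $i$-th constraint is *active at $x$* if $x\in\mathcal X_i$ and $\phi_i(x,f^o(x))=0$. In particular, a bilateral constraint is active on all of $\mathcal X_i$.

**Theorem 2.** (HARD HOLONOMIC CONSTRAINTS). *Let $\phi_i\in C^{k+1}(\mathcal X_i\times\mathbb R^n)$, and let $f^o\in\mathcal F\cap C^{2k}(\mathcal X,\mathbb R^n)$ be a local minimizer of $\mathcal E$ subject to the constraints. Assume that, for every $\hat{\mathcal X}$ and every $x\in\hat{\mathcal X}$, the gradients $\nabla_f\phi_i(x,f^o(x))$ of the constraints active at $x$ are linearly independent.*

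*(i) There are continuous functions $\lambda_1,\dots,\lambda_m:\hat{\mathcal X}\to\mathbb R$ such that*

$$\gamma Lf^o(x)+\sum_{i=1}^m\lambda_i(x)1_{\mathcal X_i}(x)\nabla_f\phi_i(x,f^o(x))=0\quad\text{for all }x\in\hat{\mathcal X}. \tag{8}$$

*(ii) Let $\mathcal X_i=\mathcal X=\mathbb R^d$ for all $i$, and let $L$ have a free-space Green's function $g\in W^{k,2}(\mathbb R^d)$. Define the reactions $\omega_i:=-\lambda_i\nabla_f\phi_i(\cdot,f^o(\cdot))$. Then*

$$f^o=\gamma^{-1}g\otimes\sum_{i=1}^m\omega_i=\sum_{i=1}^m\gamma^{-1}g\otimes\omega_i. \tag{9}$$

*The first equality holds everywhere, and the second wherever the terms of the last sum are defined.*

*(iii) The multiplier of a unilateral constraint is nonpositive, and it vanishes wherever that constraint is not active.*

Linear independence of the gradients is equivalent to the existence of a nonsingular Jacobian minor, which is how the hypothesis is phrased in [7]. Theorem 2 of [7] is the case in which $m<n$, all constraints are of the same type and, in (ii), $L$ is also assumed invertible. The existence of the separate convolutions in (9) is left implicit there. Section 3.1 shows that it does not follow from the hypotheses.

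*Proof.* We prove (i) and (iii) together. Put $r:=\gamma Lf^o$, a continuous function. Fix $x_0\in\hat{\mathcal X}$, and number the constraints so that those active at $x_0$ are the first $q\ge0$.

*The coordinates.* For $x\in\hat{\mathcal X}$ and $u\in\mathbb R^n$, let

$$\Phi_i(x,u):=\phi_i(x,f^o(x)+u)-\phi_i(x,f^o(x)),\qquad i=1,\dots,q.$$

By the independence hypothesis, we can append linear forms $\Phi_{q+1},\dots,\Phi_n$ in $u$ so that the $n\times n$ matrix $J(x):=D_u\Phi(x,0)$ is invertible at $x_0$. The map $\Phi$ is $C^{k+1}$, since $2k\ge k+1$, and $\Phi(x,0)=0$ for every $x$.

By the Implicit Function Theorem, for $x$ in an open ball $B\subseteq\hat{\mathcal X}$ around $x_0$ and $w$ in a ball around $0$, the equation $\Phi(x,u)=w$ has exactly one solution $u=H(x,w)$ in a fixed neighborhood of $0$, and $H$ is $C^{k+1}$. Uniqueness and the chain rule give

$$H(x,0)=0,\qquad D_wH(x,0)=J(x)^{-1}\qquad(x\in B).$$

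Shrink $B$ so that no constraint other than the first $q$ is active anywhere in $B$. Define a continuous function $c:B\to\mathbb R^n$ by

$$r(x)+J(x)'c(x)=0. \tag{10}$$

*The variation.* Take any $\eta\in C_0^\infty(B,\mathbb R^n)$ such that, for $i\le q$, one has $\eta_i=0$ if the $i$-th constraint is bilateral and $\eta_i\ge0$ if it is unilateral. For small $t$, set

$$h_t(x):=H(x,t\eta(x)).$$

This function vanishes outside $\operatorname{supp}\eta$, and we extend it by zero to $\mathcal X$. It is $C^{k+1}$ in $(t,x)$ and $h_0=0$, so the mean value theorem gives $\|h_t\|_{C^k}=O(t)$. Hence $h_t\to0$ in $\mathcal F$ and $\mathcal E(h_t)=O(t^2)$.

By the definition of $H$, the first $q$ constraints satisfy exactly

$$\phi_i(x,f^o(x)+h_t(x))=\phi_i(x,f^o(x))+t\eta_i(x).$$

Every other constraint imposed on $B$ holds strictly at $f^o$ on the compact set $\operatorname{supp}\eta$, so it still holds for small $t$. Thus $f^o+h_t$ is feasible for small $t\ge0$.

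By (3), $\mathcal E(f^o+h_t)-\mathcal E(f^o)=2\int r'h_t\,dx+\mathcal E(h_t)$. Local minimality and (10) therefore give

$$0\le\lim_{t\downarrow0}\frac{\mathcal E(f^o+h_t)-\mathcal E(f^o)}{2t}=\int_Br'J^{-1}\eta\,dx=-\int_Bc'\eta\,dx. \tag{11}$$

*The multipliers.* In (11), $\eta_i$ is an arbitrary test function for $i>q$, and an arbitrary nonnegative one for unilateral $i\le q$. Since $c$ is continuous, $c_i=0$ on $B$ in the first case and $c_i\le0$ on $B$ in the second. So (10) becomes

$$r(x)+\sum_{i=1}^qc_i(x)\nabla_f\phi_i(x,f^o(x))=0\qquad(x\in B). \tag{12}$$

Set $\lambda_i(x_0):=c_i(x_0)$ for the constraints active at $x_0$, and $\lambda_i(x_0):=0$ for the others. As $x_0$ was arbitrary, this proves (8) and (iii).

At any $x\in B$, both (8) and (12) expand $-r(x)$ in the first $q$ rows of $J(x)$, which are independent. Hence on $B$ we have $\lambda_i=c_i$ for $i\le q$ and $\lambda_i=0$ for $i>q$. This proves continuity.

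(ii) With $\hat{\mathcal X}=\mathbb R^d$, equation (8) reads $\gamma Lf^o=\sum_i\omega_i$. Applying (5) to each component gives the first equality in (9), and linearity gives the second. □

The proof also identifies the reactions: they are the components of $\gamma Lf^o(x)$ along the gradients of the active constraints. In particular they are determined by $f^o$, which is the hard-constraint case of Proposition 1 in [7].

## 3 Case Studies

The following examples are not used in the proofs. They show that the two provisos made explicit above cannot be removed. In both we take $\mathcal X=\mathbb R$, $k=1$, $\gamma_j=1$, and $P=[1,d/dx]'$. Then $L=1-d^2/dx^2$ is invertible from $W^{1,2}$ onto its dual, and $g(x)=\frac12e^{-|x|}$.

### 3.1 Hard Constraints with Growing Reactions

Let $n=3$, $m=2$, and $b(x):=1/\cosh x$. Impose on $\mathbb R$ the bilateral constraints given by

$$\phi_1(x,z)=z_1,\qquad\phi_2(x,z)=z_1+b(x)^4\,(z_2-b(x)).$$

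Their gradients are independent at every point. They force $f_1=0$ and $f_2=b$, so the minimizer is $f^o=[0,b,0]'$. All the hypotheses of Theorem 2 in [7] hold. Since $Lb=2b^3$, equation (8) gives

$$\omega_1=[-2\cosh x,\;0,\;0]',\qquad\omega_2=[2\cosh x,\;2b^3,\;0]'.$$

For every $x$ one has $\int e^{-|x-y|}\cosh y\,dy=\infty$, so neither $g\otimes\omega_1$ nor $g\otimes\omega_2$ exists. The first equality in (9) remains valid. In general, therefore, the reactions must be added before the convolution is taken.

### 3.2 A Soft Constraint with a Singular Penalty

Let $n=m=1$, $\mathcal X_1=\mathbb R\setminus\{0\}$, and $p(x)=e^{-x^2}$. For $x\ne0$, let

$$\phi_1^\ge(x,z)=\frac{(z-e^{-|x|})^2}{x^2}.$$

This penalty is smooth on $\mathcal X_1\times\mathbb R$, and a finite cost requires $f(0)=1$. By (4) and the Cauchy-Schwarz inequality, $f^o=e^{-|x|}$ minimizes $\mathcal E$ under that condition. Its penalty is zero, so it minimizes $\mathcal L_s$. Here $\omega_1^\ge=0$, whereas $Lf^o=2\delta$. Thus (6) holds on $\mathcal X_1$ but not on $\mathcal X$.

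## 4 Discussion

Table 1 lists the steps of the original proof of Theorem 2 and what takes their place.

**Table 1** The proof in Appendices 1 and 2 of [7], compared with Section 2.2.

| In [7] | Here |
|---|---|
| Splitting into free and dependent components, followed by elimination | One square linear system, (10) |
| A lemma giving Taylor expansions, with uniform remainders, of the dependent perturbations and their derivatives up to order $k$ | The identity $H(x,0)=0$ and the mean value theorem |
| Reduction of unilateral constraints to bilateral ones | The same variation for both types |
| A second implicit-function construction and a contradiction, for the sign | The choice $\eta_i\ge0$ in (11) |

Working with increments also settles a point that [7] passes over. The lemma used there assumes that the constraints hold with equality on an open set, but a unilateral constraint that is active at $x_0$ need not be active nearby. The identity $\Phi(x,0)=0$ holds in either case, so the boundary of the contact set needs no separate treatment. Mixtures of bilateral and unilateral constraints, and the continuity of the multipliers across that boundary, come out of the same argument. The variant with distributional multipliers stated in Appendix 2 of [7] is a separate result and is not considered here.
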